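\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumerate}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\trim}{\operatorname{Trim}}
\newcommand{\score}{\operatorname{score}}

\title{Cooperative Multi-armed Bandits beyond Total Corruption:\\
A Characterization of the Attainable Corruption Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
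\maketitle

\begin{abstract}
We study $V$ cooperating agents who play a common stochastic bandit while an adversary corrupts the rewards of agent $v$ by an unknown amount $C_v$. Regret bounds in this model are stated in terms of the sum $C_1+\dots+C_V$. We ask which monotone homogeneous functions of $(C_1,\dots,C_V)$ can take the place of the sum, and answer the question up to a universal constant. We first show that any such function must dominate a \emph{potential}, an object defined by a single inequality. We then give an algorithm that attains every potential. In particular, the sum can be replaced by $V$ times the median, and no symmetric function does better. The obvious two-instance test for attainability turns out to be sufficient only up to a factor $\Theta(\log V)$. Finally, for symmetric functions we determine what is compatible with a cooperative speedup. If the stochastic regret is $\rho$ times the centralized one, the best penalty is the sum with its $\widetilde\Theta(\sqrt{\rho V})$ largest terms deleted, and this is tight at every corruption profile.
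\end{abstract}

\section{Introduction}

In a cooperative multi-armed bandit (MAB) problem, several agents face the same arms and pool what they observe. Pooling speeds up learning, but it also lets false observations at one agent mislead all the others. Liu, Li and Li \cite{LLL} introduced a model of this risk, in which an adversary may alter the stochastic rewards of each of $V$ agents. They measure an attack by its total size $C=\sum_v C_v$. They give an algorithm with corruption term $O(VC)$ and argue that a term of order $C$ is necessary. Later algorithms reach $O(C)$ \cite{DRAA,BARBAT}, so the dependence on corruption may appear to be settled.

However, the attack behind the lower bound in \cite{LLL} treats all agents alike. It says nothing about how the cost depends on the distribution of corruption among them. That distribution can be very uneven: in a network of recommendation servers, a few may be flooded with fake clicks while all the others see a trickle. The sum is then governed by the few, although the team has enough nearly clean data to overrule them.

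This paper asks \emph{which functions of the vector $(C_1,\dots,C_V)$ can serve as the corruption term of a regret bound}. We aim to (i) characterize these functions, (ii) find the best one that treats the agents symmetrically, and (iii) determine how much of the cooperative speedup must be given up to improve on the sum.

\subsection{Problem Setting}

We use the model of \cite{LLL}. There are $V$ agents, $K\ge2$ arms and $T\ge 2$ rounds. Arm $i$ has an unknown reward distribution on $[0,1]$ with mean $\mu_i$. In round $t$:
\begin{itemize}
\item Stochastic reward vectors $r^S_v(t)\in[0,1]^K$, $v\in[V]$, are drawn independently of each other and of the past.
\item The adversary, who may randomize, sees these vectors and the entire past. It replaces them by vectors $r_v(t)\in[0,1]^K$.
\item Each agent $v$ selects an arm $i_v(t)$, using fresh randomness that the adversary has not seen, and observes that entry of $r_v(t)$.
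\end{itemize}
Agents follow the protocol and may exchange messages between rounds. Let $\Delta_i=\max_k\mu_k-\mu_i$, and let $\Delta_{\min}$ be the difference between the two largest means, which is zero in case of a tie. The regret and the \emph{corruption profile} $\bC=(C_1,\dots,C_V)$ are
\[
R_T=\sum_{t=1}^T\sum_{v=1}^V\Delta_{i_v(t)},\qquad
C_v=\sum_{t=1}^T\|r_v(t)-r_v^S(t)\|.
\]
Throughout, $\|\cdot\|$ is the maximum norm, vectors are compared coordinatewise, and $\one_S$ is the indicator vector of $S\subseteq[V]$. The profile is random and unknown to the agents.

\begin{definition}
A \emph{penalty} is a continuous nondecreasing function $\Phi:\R_+^V\to\R_+$ that is homogeneous, i.e., $\Phi(tx)=t\Phi(x)$ for $t\ge0$. It is \emph{attainable} if for every $K$ there is an algorithm, which may know $T$, such that on every instance with a unique best arm
\[
\sup_{\text{adversaries}}\big(\E[R_T]-\E[\Phi(\bC)]\big)\le o(T).
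\]
\end{definition}

The generous remainder $o(T)$ only strengthens the lower bound. Our algorithm has a polylogarithmic remainder. Two symmetric penalties will be important. If $x_{[1]}\ge\dots\ge x_{[V]}$ are the sorted entries of $x$, let
\[
\med(x)=x_{[\lceil V/2\rceil]},\qquad \trim_f(x)=\sum_{k>f}x_{[k]}.
\]
Note that $V\med(\bC)\le 2C$ and $\trim_f(\bC)\le C$. The left sides can be zero when $C$ is linear in $T$.

\subsection{Related Work}

\textbf{Stochastic bandits with corruption.}
The single-agent model is due to Lykouris et al.\ \cite{LMP}. Additive dependence on $C$ was obtained in \cite{GKT,ZS,LLL}, and Jin and Zhou \cite{JZ} combine it with the exact Lai--Robbins constant for Gaussian rewards. With one agent, every penalty is a multiple of $C$, so only the constant is at issue. Our outer loop borrows from Gupta et al.\ \cite{GKT}: it uses geometric epochs, samples arms at random according to the gaps estimated in the previous epoch, and is analyzed through a contracting error recursion.

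\textbf{Multi-agent MAB with corruption.}
After \cite{LLL}, Ghaffari et al.\ \cite{DRAA} obtained regret $O(C)+\widetilde O(K/\Delta_{\min})$. Hu and Chen \cite{BARBAT} obtained $O(C)$ with a leading stochastic term of order $\sum_{i:\Delta_i>0}\log^2T/\Delta_i$. Shi \cite{Shi} shows that the content of the messages can inflate a budget $C$ to as much as $VC$. All these corruption terms are multiples of the sum.

\textbf{Byzantine agents.}
Another line of work divides the agents into honest and faulty ones \cite{Vial,Mitra}. The closest paper to ours is that of Hu, Wang and Chen \cite{DeMABAR}. Their algorithm has an additive term proportional to the corruption budget, and it also nearly removes the effect of attacks confined to a few agents. In the honest-or-faulty model it is known that about $\sqrt V$ faulty participants can be tolerated without loss of statistical efficiency \cite{Yin,QV,Mitra}, and the upper bound for our clipped mean is an adaptation of this fact. We know of no earlier characterization of the possible dependence on a real-valued profile, and of no lower bound that holds at every profile.

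\textbf{Tools from other areas.}
The requirement that two tolerable sets never cover all participants is the $Q^2$ condition of Hirt and Maurer \cite{HM}. Grid quorum systems go back to Maekawa \cite{Maekawa}, and the load of a quorum system to Naor and Wool \cite{NW}. Our trees and soft minimum come from mistake-bound learning \cite{Littlestone,LW}, and describing achievable regret bounds through potentials is a familiar idea in full-information learning \cite{FRS}. Selecting an estimate by pairwise tests follows Le Cam and Birg\'e \cite{Birge}. The attack in Theorem \ref{thm:profile} gently biases randomly recruited agents, in the spirit of the attack on coin flipping in \cite{HK}.

\subsection{Contributions}
\begin{itemize}
\item We characterize attainability up to a universal constant. Every attainable penalty dominates a potential (Theorem \ref{thm:lower}). Conversely, for every potential $\Psi$ our algorithm has regret $O(\Psi(\bC))+\widetilde O(VK/\Delta_{\min})$ with high probability (Theorem \ref{thm:upper}(a)). The term $O(\Psi(\bC))$ hides no logarithm and no dependence on $V$, $K$ or the instance.

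\item We draw explicit consequences (Theorem \ref{thm:quorum}). The best symmetric penalty is $\Theta(V\med)$. Every quorum system yields an attainable penalty, with a coefficient at most logarithmic in its inverse load. The two-instance test is sufficient up to a factor $O(\log V)$, and this factor is sometimes necessary.

\item For symmetric penalties we determine the trade-off with the speedup. For $f\le V/4$ and $V\le K$ we obtain regret $O(\trim_f(\bC))+\widetilde O((1+f^2/V)K/\Delta_{\min})$ (Theorem \ref{thm:upper}(b)). A lower bound matches this at every profile, up to logarithmic factors in $f$ (Theorem \ref{thm:profile}). In particular, the $\sqrt V$ largest terms can be deleted from $C$ while keeping the $\widetilde O(K/\Delta_{\min})$ stochastic term of \cite{LLL,DRAA}.
\end{itemize}

\section{Lower Bound}

Suppose the agents in $S$ observe one instance and the remaining agents observe another, with a different best arm. The team cannot tell which group is being deceived. This gives the \emph{two-instance test}
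\begin{equation}\label{eq:static}
\max\{\Phi(\one_S),\Phi(\one_{S^c})\}\ge V/2\qquad\text{for all }S\subseteq[V].
\end{equation}
The adversary can do more. Once one dispute is settled, it can open another among the surviving arms, with smaller gaps, a longer duration and a new set $S$. By then the agents have accumulated some profile $x$. We are led to require \eqref{eq:static} starting from every $x$.

\begin{definition}
A \emph{potential} is a nondecreasing homogeneous function $\Psi:\R_+^V\to\R_+$ such that for all $x\in\R_+^V$, $S\subseteq[V]$ and $w\ge0$,
\begin{equation}\label{eq:potential}
\max\{\Psi(x+w\one_S),\,\Psi(x+w\one_{S^c})\}\ \ge\ \Psi(x)+Vw/2 .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:lower}
\textbf{(Lower bound)} If a penalty $\Phi$ is attainable, then $\Phi\ge\Psi$ for some potential $\Psi$.
\end{theorem}

\begin{remark}
The proof uses only deterministic rewards and an adversary that ignores the agents' actions. The sum is a potential. The function $V\med$ is not: take $V=3$, $x=(1,1,0)$, $S=\{1\}$ and $w=1$. Nevertheless, $7V\med$ dominates a potential (Theorem \ref{thm:quorum}).
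\end{remark}

Theorem \ref{thm:lower} lets the agents explore freely. The next result applies to teams that explore little enough to benefit from cooperation.

\begin{theorem}\label{thm:profile}
\textbf{(Lower bound at every profile)} Let $\rho\ge1$, let $f$ be an integer with $400\sqrt{\rho V}\le f\le V$, and let $0<\Delta\le f/(32V)$. Suppose an algorithm has expected regret at most $\rho K/\Delta$ on the uncorrupted Bernoulli instance with means $(\frac12+\Delta,\frac12,\dots,\frac12)$. Then for every $x\in\R_+^V$ there are an instance with $\Delta_{\min}=\Delta$ and an adversary such that $\bC$ is always dominated by a permutation of $x$, and
\[
\E[R_T]\ \ge\ \tfrac1{256}\min\{\trim_f(x),\,\Delta VT\}-V\ln V-2\rho/\Delta .
\]
Consequently, let $\Phi$ be a symmetric penalty and let $T\ge512\rho KV\ln V$. If an algorithm satisfies $\E[R_T]\le\E[\Phi(\bC)]+\rho K/\Delta_{\min}$ for all instances and adversaries, then $\Phi\ge\trim_f/512$.
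\end{theorem}

Both theorems allow unlimited communication. Their proofs are in Appendix \ref{app:lower}.

\section{Our Algorithm}

Algorithm \ref{alg:main} runs in epochs of length $n_\tau=2^\tau$, the last of which is cut off at round $T$. A leader maintains an estimate of the square roots of the gaps. For $y\in\R^K$ define
\[
u(y)=\Big(\sqrt{\max_k y_k-y_i}\Big)_{i\in[K]},\qquad
\cZ=\{z\in[0,1]^K:\min_i z_i=0\},\qquad z^*=u(\mu)\in\cZ .
\]
We write $z_{(2)}$ for the second smallest entry of $z$, so that $z^*_{(2)}=\sqrt{\Delta_{\min}}$.

There are two variants, which differ in how the leader aggregates reports. The \emph{tournament} variant takes a potential $\Psi$ and sets $\rho=V$. The \emph{clipped mean} variant takes an integer $0\le f\le V/4$ and sets $\rho=1+f^2/V$. Both use
\[
\epsilon=10^{-6},\qquad \ell=\ln(8VKT/\delta),\qquad \Lambda=(30/\epsilon)^2\rho\ell/V .
\]
We have not tried to optimize the constants.

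\begin{algorithm}[t]
\caption{Cooperative bandit algorithm with a prescribed penalty}\label{alg:main}
\begin{algorithmic}[1]
\Require Horizon $T$, confidence $\delta\in(0,1)$, and either $\Psi$ or $f$.
\State Set $\hat z(0)=0\in\cZ$.
\For{$\tau=1,2,\dots$}
\State \underline{Step 1: Sampling rates.} Let $\hat z=\hat z(\tau-1)$, and let $h$ be the first arm with $\hat z_h=0$.
\State Set $\phi_\tau=(K\Lambda/n_\tau)^{1/4}$ and $\sigma_\tau=\max\{\phi_\tau,\hat z_{(2)}\}$.
\State For each arm $i$ set $g_i=\sigma_\tau\max\{\sigma_\tau,\hat z_i\}$ and $s_i=\Lambda/g_i^2$.
\State \underline{Step 2: Probing.} In each of the $n_\tau$ rounds, each agent independently \emph{probes} (pulls) arm $i$ with probability $s_i/n_\tau$, for $i\in[K]$. With the remaining probability it pulls $h$.
\State Agent $v$ reports $X_{v,i}$ for each $i$: its total reward from probes of $i$ in this epoch, divided by $s_i$ and rounded down to a multiple of $1/(VT)$.
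\State \underline{Step 3: Aggregation.} The leader computes $\hat z(\tau)\in\cZ$ by the tournament or by the clipped mean, and broadcasts it.
\EndFor
\end{algorithmic}
\end{algorithm}

\textbf{Sampling rates.}
Since $s_i\le\Lambda/\phi_\tau^4=n_\tau/K$, the probabilities in Step 2 sum to at most one. Arm $i$ is estimated to accuracy $\epsilon g_i$, which is eventually about $\epsilon\sqrt{\Delta_{\min}\Delta_i}$ for a suboptimal arm. With this choice, each arm costs about $\Lambda/\Delta_{\min}$ per agent and epoch. Moreover, every coordinate of $z^*$ is estimated to within a small multiple of $\sqrt{\Delta_{\min}}$, so one norm suffices to compare candidates.

\textbf{Tournament.}
Let $\bar X_{v,i}=\min\{X_{v,i},1\}$. Agent $v$'s confidence box in epoch $\tau$, and its disagreement with a candidate $z\in\cZ$, are
\[
B_{v,\tau}=\{y\in\R^K:|y_i-\bar X_{v,i}|\le\epsilon g_i\ \text{for all } i\},\qquad
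d_{v,\tau}(z)=\min_{y\in B_{v,\tau}}\|u(y)-z\| .
\]
For a tolerance $a>0$ define $L_\tau(z,a)\in\R_+^V$ by
\[
L_\tau(z,a)_v=\sum_{j\le\tau}n_j\,\big(d_{v,j}(z)-a\big)_+^2 .
\]
This vector measures the corruption that each agent must have suffered if $z$ is correct, with disagreements below $a$ forgiven. We say that $z$ is \emph{$a$-refuted} in epoch $\tau$ if
\begin{equation}\label{eq:refute}
\Psi\big(L_\tau(z,a/6)\big)-\Psi\big(L_\tau(z,2a)\big)\ \ge\ Vn_\tau a^2/72 .
\end{equation}
Let $a_\tau(z)$ be the supremum of such $a\in(0,1]$, or $0$ if there is none, and set
\[
\score_\tau(z)=\max\Big\{a_\tau(z),\ \tfrac1{32}\big(\sigma_\tau+\|z-\hat z(\tau-1)\|\big)\Big\}.
\]
The infimum of the score over $\cZ$ is positive. The leader chooses $\hat z(\tau)\in\cZ$, by any fixed rule, with score at most twice this infimum. The reports take finitely many values, so no question of measurability arises. Inequality \eqref{eq:potential} enters the analysis only through the following lemma.

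\begin{lemma}\label{lem:duel}
For all $z,z'\in\cZ$, we have $\|z-z'\|\le\max\{\score_\tau(z),\score_\tau(z')\}$.
\end{lemma}

\textbf{Clipped mean.}
The leader treats each arm $i$ separately. If $s_i\ge\ell$, it finds a median $m$ of $X_{1,i},\dots,X_{V,i}$, clips these reports to $[m-6\sqrt{\ell/s_i},\,m+6\sqrt{\ell/s_i}]$, and averages them. If $s_i<\ell$, it averages them without clipping. Let $y_i$ be the result projected onto $[0,1]$. The leader outputs $\hat z(\tau)=u(y)$.

\section{Regret and Communication Analysis}

Define the stochastic term
\[
G(\rho)=V+\ell+\min\Big\{\frac{\rho K\ell\log T}{\Delta_{\min}},\ \sqrt{\rho KVT\ell}\Big\}.
\]

\begin{theorem}\label{thm:upper}
\textbf{(Upper bound)} Algorithm \ref{alg:main} transmits $O(VK\log T)$ numbers in $O(\log T)$ rounds of communication. There is a universal constant $c$ such that, for every instance and adversary, each of the following holds with probability at least $1-\delta$.
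\begin{enumerate}[(a)]
\item With the tournament for a potential $\Psi$, \ $R_T\le c\,\big(\Psi(\bC)+G(V)\big)$.
\item With the clipped mean for $0\le f\le V/4$, \ $R_T\le c\,\big(\trim_f(\bC)+G(1+f^2/V)\big)$.
\end{enumerate}
\end{theorem}

Taking $\delta=1/(VT)$ in (a) and combining it with Theorem \ref{thm:lower} gives the characterization. For every penalty $\Phi$,
\begin{equation}\label{eq:char}
\Phi\text{ is attainable}\ \Longrightarrow\ \Phi\text{ dominates a potential}\ \Longrightarrow\ c\,\Phi\text{ is attainable}.
\end{equation}

\begin{remark}
Let $16\le V\le K$. Suppose that $\lfloor\sqrt V\rfloor$ agents have $C_v=\Theta(T)$ and all the others have $C_v=\Theta(1)$. A bound of the form $O(C)$ is then linear in $T$, and no agent is entirely uncorrupted. Part (b) gives regret $\widetilde O(K/\Delta_{\min})$. By Theorem \ref{thm:profile}, a symmetric penalty that comes with this stochastic term cannot delete more than $\widetilde O(\sqrt V)$ entries, nor discount the remaining ones by more than a constant factor.
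\end{remark}

\paragraph{Proof Sketch}
The full proof is in Appendices \ref{app:event}--\ref{app:regret}. It takes place on an event $\cE$ of probability at least $1-\delta$ on which the reports are concentrated. Let $e_\tau=\|\hat z(\tau)-z^*\|$. The first step reduces regret to estimation. Sums below run over completed epochs.

\begin{lemma}\label{lem:regret}
Suppose that $\cE$ holds, and that for some $\alpha_\tau\ge0$ every completed epoch satisfies
\begin{equation}\label{eq:rec}
e_\tau\le\alpha_\tau+(\sigma_\tau+e_{\tau-1})/16 .
\end{equation}
Then $R_T=O\big(V\sum_\tau n_\tau\alpha_\tau^2+G(\rho)\big)$.
\end{lemma}

\textbf{Case 1: tournament.} Lemma \ref{lem:duel} gives $e_\tau\le2\score_\tau(z^*)$, so \eqref{eq:rec} holds with $\alpha_\tau=2a_\tau(z^*)$. Each single term $Vn_\tau a_\tau(z^*)^2$ is easily seen to be $O(\Psi(\bC))$, but adding these bounds would lose a factor $\log T$. The test \eqref{eq:refute} compares two tolerances so that refutations at different scales use up disjoint portions of the potential.

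\begin{lemma}\label{lem:telescope}
On $\cE$, the tournament satisfies $V\sum_\tau n_\tau a_\tau(z^*)^2=O(\Psi(\bC))$.
\end{lemma}

\textbf{Case 2: clipped mean.} Here one fixed set of $f$ agents, chosen in hindsight, can be left out of the account in every epoch.

\begin{lemma}\label{lem:clip}
On $\cE$, the clipped mean satisfies \eqref{eq:rec} with $V\sum_\tau n_\tau\alpha_\tau^2\le20\trim_f(\bC)$.
\end{lemma}

\section{Discussion}

\subsection{Challenges of Replacing the Sum}

The sum is additive over epochs, so an analysis may charge each epoch for its own corruption. This fails for the median. Let $V=2f+1$. Suppose that $f$ agents receive corruption $w$ in every epoch, and that one further agent, a new one each time, also receives $w$. After $f+1$ epochs, the medians of the individual epochs add up to $(f+1)w$, whereas $\med(\bC)=w$. It therefore helps to remember who has been wrong before.

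In prediction with expert advice this is routine, because the outcome is revealed. Here the true means are never revealed, and two candidates disagree about who was wrong in the past. The tournament rests on the observation that candidates at distance $a$ do agree about all errors much larger than $a$. These errors supply the common point $x$ at which \eqref{eq:potential} is applied.

\subsection{Medians and Quorum Systems}

A \emph{quorum system} $\cQ$ is a nonempty family of nonempty, pairwise intersecting subsets of $[V]$. Define
\[
M_\cQ(x)=\min_{Q\in\cQ}\max_{v\in Q}x_v,\qquad
\lambda(\cQ)=\max_\pi\min_{Q\in\cQ}\pi(Q),
\]
where $\pi$ ranges over distributions on $[V]$. A bound in terms of $M_\cQ(\bC)$ says that the team does well whenever some quorum is only lightly corrupted. By linear programming duality, $\lambda(\cQ)$ is the load of \cite{NW}. For the system of strict majorities, $M_\cQ=\med$.

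\begin{theorem}\label{thm:quorum}
The following hold.
\begin{enumerate}[(i)]
\item For every quorum system there is a potential $\Psi\le\big(4+3\ln(1/\lambda(\cQ))\big)VM_\cQ$.
\item Suppose $\cQ$ contains $m\ge2$ quorums such that no agent lies in more than $d$ of them. If $\alpha VM_\cQ$ is attainable, then $\alpha\ge\lfloor\log_2m\rfloor/(2\log_2d)$.
\item There is a potential $\Psi\le7V\med$. Every attainable symmetric penalty is at least $\frac12V\med$.
\item If a penalty $\Phi$ passes the test \eqref{eq:static}, then $(8+6\ln V)\Phi$ dominates a potential. For every $V\ge4$ there is a penalty that passes \eqref{eq:static} and for which $\alpha\Phi$ is attainable only if $\alpha=\Omega(\log V)$.
\end{enumerate}
\end{theorem}

By (iii) and Theorem \ref{thm:upper}(a), one algorithm has corruption term $O(V\med(\bC))$. This is never worse than $O(C)$, and it ignores the most corrupted strict minority of agents entirely. Its stochastic term has $\rho=V$. Theorem \ref{thm:profile} shows that this is necessary up to logarithms, since $\med$ vanishes on profiles with fewer than $V/2$ nonzero entries.

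\subsection{Open Questions}

For penalties that are not symmetric, we have not determined the best stochastic term. It would also be interesting to replace $K/\Delta_{\min}$ by $\sum_i1/\Delta_i$ and to find the exact constant in \eqref{eq:char}. The clipped mean is computationally efficient, but we know no efficient implementation of the tournament for a general potential. Finally, our communication cost is that of \cite{DRAA,BARBAT}, which is $V$ times that of \cite{LLL}, and we have not tried to reduce it.

\newpage
\appendix

\section{Concentration inequalities}

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $Y$ be a sum of independent $[0,1]$-valued random variables with $\E[Y]\le s$. For $x>0$,
$\Prob\big(|Y-\E[Y]|>\sqrt{2sx}+x\big)\le2e^{-x}$.
\end{lemma}

\begin{lemma}\label{lem:mult}
Let $Y_1,\dots,Y_n\in[0,1]$ be adapted to a filtration $(\mathcal F_k)$. Put $Y=\sum_kY_k$ and $P=\sum_k\E[Y_k\mid\mathcal F_{k-1}]$. Then $\Prob(Y>2P+x)\le e^{-x}$ for $x>0$. If $P\le b/2$ surely, then $\Prob(Y>b)\le e^{-b/6}$.
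\end{lemma}
\begin{proof}
Since $e^{\theta y}\le1+(e^\theta-1)y$ on $[0,1]$, we have $\E\exp(\theta Y-(e^\theta-1)P)\le1$. Apply Markov's inequality with $\theta=1$ and with $\theta=\ln2$.
\end{proof}

\section{Notations}

\begin{center}
\begin{tabular}{r c p{11cm}}
$c_{v,\tau}$ &:& The corruption of agent $v$ during epoch $\tau$, divided by $n_\tau$. Thus $c_{v,\tau}\le1$ and $\sum_\tau n_\tau c_{v,\tau}=C_v$.\\
$X^S_{v,i}$ &:& The report $X_{v,i}$ computed from the stochastic rewards of the same probes, without rounding.\\
$R(\tau)$ &:& The expected regret of one agent over $n_\tau$ rounds under the sampling distribution of epoch $\tau$.\\
$e_\tau$ &:& The estimation error $\|\hat z(\tau)-z^*\|\le1$.\\
$m_\tau$ &:& $\max\{\phi_\tau,\sqrt{\Delta_{\min}}\}$, defined also for $\tau=0$ with $n_0=1$.\\
\end{tabular}
\end{center}
The epoch index is suppressed in $g_i$, $s_i$, $X_{v,i}$ and $X^S_{v,i}$. Constants in $O(\cdot)$ are universal.

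\section{Lower Bound: proofs of Theorem \ref{thm:lower} and Theorem \ref{thm:profile}}\label{app:lower}

\subsection{Trees of disputes}

A \emph{tree} of depth $J\ge0$ assigns to each binary string $\beta$ of length less than $J$ a weight $w_\beta\ge0$ and a vector of votes $b_\beta\in\{0,1\}^V$. For a leaf $\omega\in\{0,1\}^J$, write $\omega_{<j}$ and $\omega_{\le j}$ for its prefixes of lengths $j-1$ and $j$. Define the total weight of the path and the weighted mistakes of agent $v$ by
\[
W(\omega)=\sum_{j=1}^Jw_{\omega_{<j}},\qquad
D_v(\omega)=\sum_{j=1}^Jw_{\omega_{<j}}\,\ind\{b_{\omega_{<j}}(v)\ne\omega_j\}.
\]
Let $\E_\omega$ denote the expectation over a uniformly random leaf.

\begin{lemma}\label{lem:tree}
If $\Phi$ is attainable, then every tree satisfies $\E_\omega[\Phi(D(\omega))]\ge\frac V2\E_\omega[W(\omega)]$.
\end{lemma}

\begin{proof}
By continuity and homogeneity we may assume that $J\ge1$ and that the weights are positive and sum to one. Fix an integer $m\ge2$ and put $h_\beta=w_\beta m^{-|\beta|-1}$.

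\textbf{Instances.} There are $K=2^J$ arms, indexed by $i\in\{0,1\}^J$. For a string $\beta$ of length at most $J$, let
\[
\mu^\beta_i=\sum_{j=1}^{|\beta|}h_{\beta_{<j}}\,\ind\{i_{\le j}=\beta_{\le j}\}\in[0,1].
\]
Instance $\omega$ has deterministic rewards $\mu^\omega$. Its unique best arm is $\omega$, and every arm with $i_j\ne\omega_j$ has gap at least $h_{\omega_{<j}}$.

\textbf{Adversary.} The horizon consists of phases $j=1,\dots,J$ of lengths $Nm^j$. In phase $j$, agent $v$ is given the reward vector $\mu^\beta$, where $\beta$ is $\omega_{<j}$ followed by the bit $b_{\omega_{<j}}(v)$. Comparing both $\mu^\beta$ and $\mu^\omega$ with $\mu^{\omega_{\le j}}$ shows that
\[
\|\mu^\beta-\mu^\omega\|\le h_{\omega_{<j}}\ind\{b_{\omega_{<j}}(v)\ne\omega_j\}+m^{-j-1}.
\]
Hence $C_v\le N(D_v(\omega)+J/m)$.

\textbf{Regret.} Draw $\omega$ uniformly. All rewards shown up to the end of phase $j$ depend only on $\omega_{<j}$. So, given $\omega_{<j}$, each arm $i$ pulled in phase $j$ has $i_j\ne\omega_j$ with probability $1/2$. The expected regret is therefore at least
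$\sum_j\frac12VNm^j\,\E_\omega[h_{\omega_{<j}}]=\frac V2N\,\E_\omega[W(\omega)]$.

The $2^J$ instances do not depend on $N$, and $T$ is a fixed multiple of $N$. Attainability thus gives
\[
\tfrac V2N\,\E_\omega[W(\omega)]\le N\,\E_\omega\big[\Phi\big(D(\omega)+\tfrac Jm\one_{[V]}\big)\big]+o(N).
\]
Divide by $N$, let $N\to\infty$, and then let $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Define
\[
\Psi(x)=\inf_{\text{trees}}\E_\omega\big[\Phi(x+D(\omega))-\tfrac V2W(\omega)\big].
\]
The tree of depth zero gives $\Psi\le\Phi$. The function $\Psi$ is nondecreasing, and $\Psi(0)=0$ by Lemma \ref{lem:tree}, so $\Psi\ge0$. Rescaling the weights shows that $\Psi$ is homogeneous.

Fix $x$, $S$ and $w$. Take any two trees and pad them with zero weights to a common depth. Attach them as subtrees $0$ and $1$ of a new root with weight $w$ and votes $\one_S$. The root contributes $w$ to $W$. It contributes $w\one_S$ to $D$ if $\omega_1=0$, and $w\one_{S^c}$ if $\omega_1=1$. Taking the infimum over the two subtrees gives
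\[
\Psi(x)\le\tfrac12\Psi(x+w\one_S)+\tfrac12\Psi(x+w\one_{S^c})-Vw/2,
\]
which implies \eqref{eq:potential}. \qed

\subsection{Proof of Theorem \ref{thm:profile}}

Call the uncorrupted instance in the statement the \emph{reference instance}. On it, some arm $i\ne1$ has a total number of pulls $N_i$ with
\begin{equation}\label{eq:Ni}
\E[N_i]\le\frac{\rho K}{(K-1)\Delta^2}\le\frac{2\rho}{\Delta^2}.
\end{equation}
The true instance is obtained by raising $\mu_i$ to $\frac12+2\Delta$. The adversary will make it look exactly like the reference instance. The attack is a sequence of stages, each of which starts afresh.

\textbf{Step 1: one stage.}
A stage has a fixed length and a parameter $p\in[4\Delta,1)$. For each agent, the adversary keeps a bit $\theta_k$ and a number $q_k\ge p$. These are in force after the agent's $(k-1)$-th pull of arm $i$ in the stage, up to and including its $k$-th pull. The agent is \emph{recruited} when the bit is $1$. Initially $q_1=p$ and $\theta_1\sim\mathrm{Bernoulli}(p)$, independently across agents.

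The rewards of an unrecruited agent are left alone. For a recruited agent, in every round a reward $1$ of arm $i$ is changed to $0$ with probability $(2\Delta/q_k)/(\frac12+2\Delta)\le1$. So a change occurs with probability $2\Delta/q_k\le2\Delta/p$ per round.

Let $Y_k$ be the reward observed at the $k$-th pull. After this pull, set
\[
q_k'=q_k-4\Delta(1-q_k)(2Y_k-1),\qquad q_{k+1}=\max\{q_k',p\}.
\]
A recruited agent stays recruited. If $q'_k<p$, an unrecruited agent becomes recruited with probability $(p-q_k')/(1-q_k')$.

We claim that $q_k=\Prob(\theta_k=1\mid Y_1,\dots,Y_{k-1})$. If this holds for $k$, then the conditional mean of $Y_k$ is $\frac12+2\Delta-q_k\cdot2\Delta/q_k=\frac12$. Bayes' rule gives
\[
\Prob(\theta_k=0\mid Y_1,\dots,Y_k)=(1-q_k)\big(1+4\Delta(2Y_k-1)\big)=1-q_k',
\]
and the recruitment step turns $q'_k$ into $q_{k+1}$. The claim follows by induction, and the $Y_k$ are i.i.d.\ fair bits.

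Actions are chosen independently of the current rewards. So the joint law of actions, observations and bits is unchanged if the sequences $(\theta_k,Y_k)_{k\ge1}$ are drawn in advance, independently for each agent and stage. The agents see only the $Y_k$. Hence, during the attack, their interaction has exactly the law it has on the reference instance.

\textbf{Step 2: few agents are recruited late.}
Let $n_v$ be the number of pulls of arm $i$ by agent $v$ in the stage. It is a bounded stopping time for that agent's sequence $(Y_k)$, once the filtration includes all randomness other than this agent's sequence $(\theta_k,Y_k)$. The process $H_k=\sum_{j\le k}(q_j'-q_j)$ is a martingale with increments bounded by $4\Delta$. By induction, $q_{k+1}-p=H_k-\min_{0\le j\le k}H_j$. Optional stopping and Doob's $L^2$ inequality show that the probability that $v$ is recruited after the start of the stage is
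\[
\E[q_{n_v+1}]-p=\E\Big[-\min_{0\le j\le n_v}H_j\Big]\le2\big(\E[H_{n_v}^2]\big)^{1/2}\le8\Delta\sqrt{\E[n_v]} .
\]
By Cauchy--Schwarz and \eqref{eq:Ni}, the expected number of late recruits in a stage is at most $8\sqrt{2\rho V}\le0.03f$.

\textbf{Step 3: the schedule.}
Assume $x_1\ge\dots\ge x_V$ and put $x_k=0$ for $k>V$. For $r\ge0$ let $k_r=2^rf$. For each $r$ with $k_r\le V$ set
\[
b_r=x_{k_r}-x_{k_{r+1}},\qquad p_r=\frac{k_r}{8V}\ge4\Delta,\qquad t_r=\Big\lfloor\frac{b_rp_r}{4\Delta}\Big\rfloor .
\]
For each such $r$ with $b_r\ge18\ln V$, run a stage with parameter $p_r$ for $t_r$ rounds. The stages run consecutively from round $1$ and are cut off at round $T$. Let $t$ be their total length.

Let $\mathcal G$ be the event that, in every stage $r$, at most $k_r/2$ agents are recruited and no agent has more than $b_r$ rewards changed. It can fail in three ways.
\begin{itemize}
\item Some stage has more than $k_r/4$ initial recruits. By Chebyshev's inequality this has probability at most $\sum_r8/k_r\le16/f\le0.04$.
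\item Some stage has more than $k_r/4$ late recruits. By Step 2 and Markov's inequality this has probability at most $\sum_r0.12f/k_r\le0.24$.
\item Some agent has more than $b_r$ changes in some stage $r$. By Lemma \ref{lem:mult} this has probability at most $V^2\cdot V^{-3}\le0.01$.
\end{itemize}
Thus $\Prob(\mathcal G)\ge1/2$. The actual adversary follows this attack, but stops for good just before one of the limits defining $\mathcal G$ would be exceeded.

\textbf{Step 4: the profile.}
Fix $k\in[V]$ and let $r$ be the least index with $k\le k_r$. Fewer than $k$ agents are recruited in stages before $r$: there are none if $r=0$, and otherwise at most $\sum_{j<r}k_j/2<k_{r-1}<k$. Every other agent has corruption at most $\sum_{j\ge r}b_j=x_{k_r}\le x_k$. So the $k$-th largest entry of $\bC$ is at most $x_k$.

\textbf{Step 5: the regret.}
We have $\trim_f(x)\le\sum_rk_rx_{k_r}\le2\sum_rk_rb_r$. The omitted indices contribute at most $36V\ln V$ to $\sum_rk_rb_r$. Each retained index has $\Delta Vt_r\ge k_rb_r/32-\Delta V\ge k_rb_r/64$, because $\Delta V\le k_r/32$ and $b_r\ge2$. Therefore
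\[
\Delta Vt\ge\min\{\Delta VT,\ \trim_f(x)/128-V\ln V\}.
\]
In the true instance, every arm other than $i$ has gap at least $\Delta$. On $\mathcal G$, the stopped and unstopped attacks coincide. By \eqref{eq:Ni}, $\E[R_T]\ge\Delta Vt/2-2\rho/\Delta$, which proves the first assertion.

For the second, take $\Delta=1/V$, which is allowed since $f\ge400$. Given $x$ with $\trim_f(x)>0$, rescale it so that $\trim_f(x)=T$. Symmetry and monotonicity give $\Phi(\bC)\le\Phi(x)$. Hence
\[
\Phi(x)\ge T/256-V\ln V-2\rho V-\rho KV\ge T/512,
\]
where the last step uses $K\ge2$, $V\ge400$ and the assumption on $T$. \qed

\section{The good event}\label{app:event}

For the tournament variant put $f=0$ in the following lemma.

\begin{lemma}\label{lem:event}
There is an event $\cE$ with $\Prob(\cE)\ge1-\delta$ on which $R_T\le2V\sum_\tau R(\tau)+\ell$, and on which the following hold for every completed epoch $\tau$ and every arm $i$, with $s=s_i$:
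\begin{align}
|X^S_{v,i}-\mu_i|&\le\sqrt{2\ell/s}+\ell/s&&\text{for all }v,\label{E1}\\
\Big|\frac1V\sum_vX^S_{v,i}-\mu_i\Big|&\le\sqrt{2\ell/(Vs)}+\ell/(Vs),\label{E2}\\
\sum_{v\in A}|X_{v,i}-X^S_{v,i}|&\le2\sum_{v\in A}c_{v,\tau}+2\ell/s&&\text{for all $A$ with }|A|\in\{1,V\},\label{E3}\\
\sum_{v\in A}|X_{v,i}-X^S_{v,i}|&\le2\sum_{v\in A}c_{v,\tau}+(f+2)\ell/s&&\text{for all $A$ with }|A|=V-f.\label{E4}
\end{align}
\end{lemma}

\begin{proof}
Condition on the history before the epoch. The probe indicators and stochastic rewards are then i.i.d.\ across agents and rounds. So \eqref{E1} and \eqref{E2} follow from Lemma \ref{lem:bern} with $x=\ell$.

Fix $A\subseteq[V]$. Apply Lemma \ref{lem:mult} to the variables $\ind\{v\text{ probes }i\text{ in round }t\}\,|r_{v,i}(t)-r^S_{v,i}(t)|$, for $v\in A$ and $t$ in the epoch. In each round, reveal the rewards before the agents' coins. The conditional means sum to at most $s\sum_{v\in A}c_{v,\tau}$. Use $x=\ell$ for \eqref{E3}. For \eqref{E4}, use $x=(f+1)\ell$ and a union bound over at most $V^f\le e^{f\ell}$ sets. Rounding adds at most $1/T\le\ell/s$ to the left sides.

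The bound on $R_T$ is Lemma \ref{lem:mult} applied to the variables $\Delta_{i_v(t)}$. The total failure probability is at most $(TK(3V+4)+1)e^{-\ell}\le\delta$.
\end{proof}

\section{Algorithm Properties: proofs of Lemmas \ref{lem:duel}, \ref{lem:telescope} and \ref{lem:clip}}

We use two facts about the map $u$. Since $|\sqrt p-\sqrt q|\le\sqrt{|p-q|}$,
\begin{equation}\label{eq:holder}
\|u(y)-u(y')\|\le\sqrt{2\|y-y'\|}.
\end{equation}

\begin{lemma}\label{lem:geom}
Fix an epoch $\tau$ and $\eta\in(0,1]$. If $|y_i-y_i'|\le\eta g_i$ for all $i$, then
\[
\|u(y)-u(y')\|\le3\sqrt\eta\,\big(\sigma_\tau+\|u(y)-\hat z(\tau-1)\|\big).
\]
\end{lemma}

\begin{proof}
Write $u=u(y)$, $u'=u(y')$ and $\gamma=\sigma_\tau+\|u-\hat z(\tau-1)\|$. Then $g_i\le\gamma(\gamma+u_i)$. An index with $u_i=0$ shows that $\max y'-\max y\ge-\eta\gamma^2$. In the other direction,
\[
\max y'-\max y\le\max_k\big(-u_k^2+\eta\gamma u_k+\eta\gamma^2\big)\le\tfrac54\eta\gamma^2 .
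\]
Hence $|u_i'^2-u_i^2|\le\eta\gamma u_i+\frac94\eta\gamma^2$. Suppose $t=|u_i'-u_i|>0$. Dividing by $u_i'+u_i\ge\max\{u_i,t\}$ gives $t\le\eta\gamma+\frac94\eta\gamma^2/t$. Therefore $t\le\eta\gamma+\frac32\sqrt\eta\,\gamma\le3\sqrt\eta\,\gamma$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:duel}}

Let $a=\|z-z'\|\le1$ and suppose that $a>\score_\tau(z)$. Then $z$ is not $a$-refuted, and $\sigma_\tau+\|z-\hat z(\tau-1)\|<32a$. It suffices to show that $z'$ is $a$-refuted.

\textbf{Step 1: every agent disagrees with one of the candidates.}
Suppose that $d_{v,\tau}(z)<a/3$ and $d_{v,\tau}(z')<a/3$. Then there are $y,y'\in B_{v,\tau}$ with $\|u(y)-z\|<a/3$ and $\|u(y')-z'\|<a/3$, so $\|u(y)-u(y')\|>a/3$. But Lemma \ref{lem:geom} with $\eta=2\epsilon$ gives $\|u(y)-u(y')\|\le3\sqrt{2\epsilon}\cdot33a<a/3$, a contradiction. So, with $S=\{v:d_{v,\tau}(z)\ge a/3\}$, every $v\notin S$ has $d_{v,\tau}(z')\ge a/3$.

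\textbf{Step 2: a common base point.}
For $j\le\tau$ let
\[
p_{v,j}=\big(\max\{d_{v,j}(z),d_{v,j}(z')\}-2a\big)_+,\qquad x_v=\sum_{j\le\tau}n_jp_{v,j}^2 .
\]
Then $x\ge L_\tau(z,2a)$ and $x\ge L_\tau(z',2a)$.

Each function $d_{v,j}$ is $1$-Lipschitz. So whenever $p_{v,j}>0$, both $d_{v,j}(z)$ and $d_{v,j}(z')$ are at least $p_{v,j}+a$. It follows that $(d_{v,j}(z)-a/6)_+\ge p_{v,j}$ for all $v$ and $j$, and that $d_{v,\tau}(z)-a/6\ge p_{v,\tau}+a/6$ for $v\in S$. The same holds for $z'$ with $S^c$ in place of $S$. Squaring and summing, we get, with $w=n_\tau a^2/36$,
\[
L_\tau(z,a/6)\ge x+w\one_S,\qquad L_\tau(z',a/6)\ge x+w\one_{S^c}.
\]
By \eqref{eq:potential} and monotonicity, \eqref{eq:refute} holds for $z$ or for $z'$. It does not hold for $z$, so it holds for $z'$. \qed

\subsection{Proof of Lemma \ref{lem:telescope}}

\textbf{Step 1: the truth implies little corruption.}
Since $\rho=V$, we have $\sqrt{\ell/s_i}=\epsilon g_i/30$. If $s_i\ge\ell$, then \eqref{E1} and \eqref{E3} give
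\[
|\bar X_{v,i}-\mu_i|\le2c_{v,\tau}+5\sqrt{\ell/s_i}\le2c_{v,\tau}+\epsilon g_i .
\]
If $s_i<\ell$, the same bound holds because the left side is at most $1$. So $B_{v,\tau}$ contains a point within $2c_{v,\tau}$ of $\mu$, and \eqref{eq:holder} gives $d_{v,\tau}(z^*)^2\le4c_{v,\tau}$. Put $P(\tau,a)=\Psi(L_\tau(z^*,a))$. Then $P$ is nondecreasing in $\tau$ and nonincreasing in $a$, and
\[
0\le P(\tau,a)\le\Psi(4\bC)=4\Psi(\bC).
\]

\textbf{Step 2: one epoch per scale.}
For each epoch with $a_\tau(z^*)>0$, choose $a_\tau\ge a_\tau(z^*)/2$ in $(0,1]$ such that $z^*$ is $a_\tau$-refuted in epoch $\tau$. Place this epoch in class $k\ge0$ if $12^{-k-1}<a_\tau\le12^{-k}$. For each nonempty class, let $\tau_k$ be its last epoch and put $b_k=n_{\tau_k}144^{-k}$. Since the epoch lengths double,
\[
\sum_\tau n_\tau a_\tau(z^*)^2\le8\sum_kb_k .
\]
Call a nonempty class $k$ a \emph{record} if $\tau_k>\tau_{j}$ for all nonempty classes $j<k$. Any other nonempty class $k$ has a record $j<k$ with $\tau_j>\tau_k$, and then $b_k\le144^{-(k-j)}b_j$. Hence $\sum_kb_k\le2\sum_{k\text{ record}}b_k$.

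\textbf{Step 3: disjoint increments.}
To each record $k$ associate the interval
\[
I_k=\big[P(\tau_k,2a_{\tau_k}),\ P(\tau_k,a_{\tau_k}/6)\big]\subseteq[0,4\Psi(\bC)].
\]
By \eqref{eq:refute}, its length is at least $Vb_k/(72\cdot144)$. Let $k$ and $k'\ge k+2$ be records. Then $\tau_{k'}>\tau_k$ and $2a_{\tau_{k'}}\le2\cdot12^{-k-2}<a_{\tau_k}/6$. By the monotonicity of $P$, the interval $I_k$ ends no later than $I_{k'}$ begins. So the intervals of the even records have disjoint interiors, and so do those of the odd records. Their total length is at most $8\Psi(\bC)$, which gives $V\sum_{k\text{ record}}b_k=O(\Psi(\bC))$. \qed

\subsection{Proof of Lemma \ref{lem:clip}}

Let $F$ be a set of $f$ agents with the largest values of $C_v$. Although $F$ is random, \eqref{E4} applies to its complement because it holds for all sets of that size. Put $\bar c_\tau=\frac1V\sum_{v\notin F}c_{v,\tau}$, so that $V\sum_\tau n_\tau\bar c_\tau\le\trim_f(\bC)$.

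Fix a completed epoch and an arm $i$. Let $w=\sqrt{\ell/s_i}$ and $\kappa=w\sqrt{\rho/V}=\epsilon g_i/30$. Since $\rho/V=1/V+f^2/V^2$, both $w/\sqrt V$ and $wf/V$ are at most $\kappa$. We claim that
\begin{equation}\label{eq:clip}
|y_i-\mu_i|\le10\bar c_\tau+30\kappa=10\bar c_\tau+\epsilon g_i .
\end{equation}
We may assume $\kappa\le1$. The final projection onto $[0,1]$ can only reduce the error.

\textbf{Case 1: $s_i<\ell$.}
Here $w>1$. Since $c_{v,\tau}\le1$, \eqref{E2} and \eqref{E3} bound the error of the plain average by
\[
2\bar c_\tau+2f/V+\sqrt2\,w/\sqrt V+3w^2/V\le2\bar c_\tau+7\kappa .
\]

\textbf{Case 2: $s_i\ge\ell$.}
Here $w\le1$, and \eqref{E1} gives $|X^S_{v,i}-\mu_i|\le3w$ for all $v$. By \eqref{E4},
\[
\zeta:=\frac1V\sum_{v\notin F}|X_{v,i}-X^S_{v,i}|\le2\bar c_\tau+(f+2)w^2/V\le2\bar c_\tau+3\kappa .
\]
At least $V/2$ reports are at least as far from $\mu_i$ as the median $m$ is. At least $V/4$ of these come from agents outside $F$. Hence $|m-\mu_i|\le3w+4\zeta$.

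Let $\Pi$ denote clipping to $[m-6w,m+6w]$. Then $|\Pi(X^S_{v,i})-X^S_{v,i}|\le4\zeta$ for all $v$. Also, $|\Pi(X_{v,i})-\Pi(X^S_{v,i})|$ is at most $|X_{v,i}-X^S_{v,i}|$, which we use for $v\notin F$, and at most $12w$, which we use for $v\in F$. Together with \eqref{E2},
\[
|y_i-\mu_i|\le5\zeta+12wf/V+3\kappa\le10\bar c_\tau+30\kappa .
\]

This proves \eqref{eq:clip}. So there is $y'$ with $\|y-y'\|\le10\bar c_\tau$ and $|y_i'-\mu_i|\le\epsilon g_i$ for all $i$. Apply \eqref{eq:holder} to the pair $(y,y')$ and Lemma \ref{lem:geom} to the pair $(\mu,y')$. This gives
\[
e_\tau\le\sqrt{20\bar c_\tau}+3\sqrt\epsilon\,(\sigma_\tau+e_{\tau-1}),
\]
so \eqref{eq:rec} holds with $\alpha_\tau^2=20\bar c_\tau$. \qed

\section{Regret and Communication: proof of Theorem \ref{thm:upper}}\label{app:regret}

\subsection{Communication analysis}
There are $O(\log T)$ epochs. In each of them, every agent sends $K$ numbers and receives $K$ numbers.

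\subsection{Proof of Lemma \ref{lem:regret}}

The map $z\mapsto z_{(2)}$ is $1$-Lipschitz, so $\sigma_\tau\le m_\tau+e_{\tau-1}$. Let $\bar e_\tau=(e_\tau-m_\tau/8)_+$. Since $m_{\tau-1}\le2m_\tau$,
\begin{equation}\label{eq:ebar}
e_{\tau-1}\le\bar e_{\tau-1}+m_\tau/4 .
\end{equation}
Substituting these two bounds in \eqref{eq:rec} gives $e_\tau\le\alpha_\tau+\bar e_{\tau-1}/8+3m_\tau/32$. Thus $\bar e_\tau\le\alpha_\tau+\bar e_{\tau-1}/8$, and so $n_\tau\bar e_\tau^2\le2n_\tau\alpha_\tau^2+n_{\tau-1}\bar e_{\tau-1}^2/16$. Summing over completed epochs and using $n_0\bar e_0^2\le1$, we obtain
\begin{equation}\label{eq:sum}
\sum_{\tau\ge0}n_\tau\bar e_\tau^2\le3\Big(1+\sum_{\tau\ge1}n_\tau\alpha_\tau^2\Big).
\end{equation}

We now bound $R(\tau)$ for any epoch, including the last. Write $e=e_{\tau-1}$ and $\hat z=\hat z(\tau-1)$. Recall that $\Delta_i=(z_i^*)^2$ and $n_\tau\phi_\tau^2=K\Lambda/\phi_\tau^2$.

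\textbf{Case 1: $e\le m_\tau/2$.}
Then $\sigma_\tau\ge\max\{\phi_\tau,\sqrt{\Delta_{\min}}-e\}\ge m_\tau/2\ge e$. So $z_i^*\le2\max\{\sigma_\tau,\hat z_i\}$, and
\[
s_i\Delta_i\le4\Lambda/\sigma_\tau^2\le16\Lambda/m_\tau^2 .
\]
The default arm satisfies $z_h^*\le e\le m_\tau/2$. If $m_\tau=\sqrt{\Delta_{\min}}$, this forces $\Delta_h=0$. Otherwise $m_\tau=\phi_\tau$, and $n_\tau\Delta_h\le K\Lambda/m_\tau^2$. In both situations, $R(\tau)\le17K\Lambda/m_\tau^2$.

\textbf{Case 2: $e>m_\tau/2$.}
Then $\phi_\tau<2e$, and $e\le2\bar e_{\tau-1}$ by \eqref{eq:ebar}. Since $\Delta_i\le2e^2+2\hat z_i^2$ and $\hat z_h=0$,
\[
R(\tau)\le2n_\tau e^2+2\sum_is_i\hat z_i^2\le2n_\tau e^2+2K\Lambda/\phi_\tau^2\le10n_\tau e^2\le80\,n_{\tau-1}\bar e_{\tau-1}^2 .
\]

Finally, $K\Lambda/m_\tau^2=\min\{K\Lambda/\Delta_{\min},\sqrt{K\Lambda n_\tau}\}$. Since $V\Lambda=O(\rho\ell)$, it follows that $V\sum_\tau K\Lambda/m_\tau^2=O(G(\rho))$. The lemma follows from the two cases, \eqref{eq:sum}, and the bound $R_T\le2V\sum_\tau R(\tau)+\ell$. \qed

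\subsection{Proof of the regret bounds}

Work on the event $\cE$ of Lemma \ref{lem:event}. For the tournament, $\score_\tau(\hat z(\tau))\le2\score_\tau(z^*)$. Lemma \ref{lem:duel} then gives
\[
e_\tau\le2\score_\tau(z^*)\le2a_\tau(z^*)+(\sigma_\tau+e_{\tau-1})/16 .
\]
Part (a) follows from Lemmas \ref{lem:regret} and \ref{lem:telescope}. Part (b) follows from Lemmas \ref{lem:regret} and \ref{lem:clip}. \qed

\section{Discussion: proof of Theorem \ref{thm:quorum}}

We use the following observation. For every $S$, at least one of $S$ and $S^c$ meets all quorums. Otherwise each would contain a quorum, and these two quorums would be disjoint.

\textbf{Proof of (i).}
Let $\pi$ attain $\lambda=\lambda(\cQ)$. Put $F(0,x)=0$, and for $M>0$ put
\[
F(M,x)=-M\ln\sum_v\pi_ve^{-x_v/M}.
\]
The function $F$ is nonnegative, jointly homogeneous, and nondecreasing in $x$. It is nondecreasing in $M$ by the power mean inequality. Hence
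\[
\Psi(x)=V\big(M_\cQ(x)+3F(M_\cQ(x),x)\big)
\]
is homogeneous, and both of its terms are nondecreasing in $x$.

Fix $x$ and write $M=M_\cQ(x)$. Some quorum has $x_v\le M$ for all its members, and this quorum has $\pi$-mass at least $\lambda$. So $F(M,x)\le M(1+\ln(1/\lambda))$, which gives the stated bound on $\Psi$. It remains to check \eqref{eq:potential}.

\emph{Case 1: $w\ge2M$.} By the observation we may assume that $S$ meets all quorums. Then $M_\cQ(x+w\one_S)\ge w\ge M+w/2$.

\emph{Case 2: $w<2M$.} Let $p$ be the distribution with $p_v\propto\pi_ve^{-x_v/M}$. We may assume $p(S)\ge1/2$. Since $1-e^{-t}\ge t/3$ on $[0,2]$,
\[
F(M,x+w\one_S)-F(M,x)=-M\ln\big(1-p(S)(1-e^{-w/M})\big)\ge\tfrac M2(1-e^{-w/M})\ge w/6 .
\]
In both cases $\Psi$ increases by at least $Vw/2$.

\textbf{Proof of (ii).}
Let $J=\lfloor\log_2m\rfloor$. Label the leaves $\omega$ of a tree of depth $J$ with distinct quorums $Q_\omega$ from the given $m$, and set all weights to one. At each node, let agent $v$ vote for a child below which the larger number of labels contain $v$, with ties broken arbitrarily.

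Fix a leaf $\omega$ and $v\in Q_\omega$. Along the path to $\omega$, the number of labels below the current node that contain $v$ starts at no more than $d$ and ends at $1$. It is at least halved whenever $v$ votes wrongly. So $D_v(\omega)\le\log_2d$, and hence $M_\cQ(D(\omega))\le\log_2d$. Lemma \ref{lem:tree} gives $\alpha V\log_2d\ge VJ/2$. This argument uses instances with at most $m$ arms.

\textbf{Proof of (iii).}
For strict majorities, the uniform distribution shows that $\lambda\ge1/2$. Since $4+3\ln2<7$, part (i) gives the potential.

Now let $\Phi$ be symmetric and attainable. By Theorem \ref{thm:lower} it satisfies \eqref{eq:static}. Let $S$ index the $\lceil V/2\rceil$ largest entries of $x$. Since $|S^c|\le|S|$, symmetry and monotonicity give $\Phi(\one_S)\ge V/2$. Thus $\Phi(x)\ge\Phi(\med(x)\one_S)\ge\frac V2\med(x)$.

\textbf{Proof of (iv).}
Let $\cQ=\{Q:\Phi(\one_{Q^c})<V/2\}$. This family contains $[V]$. Suppose $Q,Q'\in\cQ$, possibly equal, were disjoint. Then $\Phi(\one_Q)\le\Phi(\one_{Q'^c})<V/2$ and $\Phi(\one_{Q^c})<V/2$, contrary to \eqref{eq:static}. So $\cQ$ is a quorum system.

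Let $t=M_\cQ(x)$. The set $\{v:x_v<t\}$ is not in $\cQ$, so $\Phi(x)\ge t\,\Phi(\one_{\{v:x_v\ge t\}})\ge Vt/2$. Hence $VM_\cQ\le2\Phi$. Since $\lambda(\cQ)\ge1/V$, part (i) gives a potential $\Psi\le(8+6\ln V)\Phi$.

For the last claim, arrange $m^2$ of the agents in a square grid, where $m=\lfloor\sqrt V\rfloor$. Let the $k$-th quorum be the union of row $k$ and column $k$. By the observation, $\Phi=VM_\cQ$ satisfies \eqref{eq:static}. Each agent lies in at most two of the $m$ quorums. By part (ii), $\alpha\Phi$ is attainable only if $\alpha\ge\frac12\lfloor\log_2m\rfloor$. \qed

\end{document}
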